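# Kendall's Tau under Interval Censoring: Inefficiency of Maximum Likelihood and Optimal Two-Sample Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Kendall's tau between a group indicator and a failure time compares two groups without assuming proportional hazards and without reference to the censoring distributions. With right censoring it is estimated by substituting the nonparametric maximum likelihood estimators (NPMLEs). We show that this principle breaks down under interval censoring. For current status data the plug-in estimator is root-$n$ consistent and asymptotically normal, but its variance is always strictly larger than the information bound. In a balanced comparison under the null hypothesis, the ratio is a universal constant of at least 1.26, and the same constant applies to a whole family of weighted log-rank measures. For interval censoring with several separated inspections, we construct an estimator that attains the bound, together with confidence intervals. Both results hold for failure time densities that are Hölder continuous of any order $\alpha>1/4$. This threshold is sharp: for $\alpha<1/4$ the minimax rate is $n^{-(2+4\alpha)/(5+4\alpha)}$.

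## 1. INTRODUCTION

When hazards are not proportional, the quantity targeted by the log-rank test depends on the censoring distributions, and even its sign can change with the length of follow-up. Tai, Wang and Wells (2022) therefore recommend Kendall's tau between the group indicator and the failure time. Their estimator for right censored data is a weighted log-rank (WLR) statistic whose limit is free of the censoring. It also coincides with the statistic of Efron (1967), which inserts the two Kaplan–Meier curves into the definition of tau; see also Dobler and Pauly (2018). The method is thus an instance of nonparametric maximum likelihood.

Many endpoints, such as tumor onset, infection and progression, are only known to lie between two inspections. The rank tests designed for such data (Finkelstein, 1986; Sun, 1996) again target quantities that depend on the observation scheme, so the case for tau is just as strong. The natural estimator substitutes the NPMLEs of Turnbull (1976), and existing theory suggests that it should work. Although the NPMLE converges at the cube-root rate, its smooth linear functionals are asymptotically normal and efficient (Groeneboom and Wellner, 1992; Huang and Wellner, 1995; Geskus and Groeneboom, 1999). The two-sample test of Andersen and Rønn (1995) rests on this fact, and Groeneboom (2012) studies likelihood ratio alternatives. For a monotone density, efficiency also extends to nonlinear integrated functionals (Mukherjee and Sen, 2019). Kendall's tau, however, integrates one estimated curve against the other. To our knowledge, neither the limit law of its plug-in estimator nor its optimal rate of estimation has been determined under interval censoring.

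In this article we obtain the limit law for current status data. The second-order term, which vanishes asymptotically in the results just cited, is here of exactly the same order as the linear term. It is a sum of about $n^{1/3}$ weakly dependent signed areas, each of size $n^{-2/3}$, and it adds to the variance. We then remove this term to obtain an efficient estimator under general interval censoring, and find the smoothness that any method needs for root-$n$ estimation.

Several ideas are borrowed. Blocking arguments for global errors of monotone estimators go back to Groeneboom (1985); see Durot (2007) and, for several samples, Durot, Groeneboom and Lopuhaä (2013). The bias and distributional error of isotonic regression have been bounded by Banerjee, Durot and Sen (2019) and Han and Kato (2022). A degenerate term of first order also occurs for undersmoothed kernel estimators (Cattaneo, Crump and Jansson, 2014), where it results from a choice of bandwidth. The truncation and mixture arguments behind our minimax rate are those developed for quadratic functionals by Bickel and Ritov (1988) and Donoho and Nussbaum (1990).

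Section 2 gives the model and the limit law of the maximum likelihood estimator. Section 3 presents the efficient estimator and the minimax rate. Section 4 contains concluding remarks. All proofs are in the Supporting Information.

## 2. MAXIMUM LIKELIHOOD ESTIMATION OF KENDALL'S TAU

### 2.1 Interval censored data and the information bound

Let $T^{(\ell)}$ be the failure time in Group $\ell$ ($\ell=0,1$), with distribution function $F_\ell$, survival function $S_\ell=1-F_\ell$ and cumulative hazard $\Lambda_\ell$. For independent $T^{(0)}$ and $T^{(1)}$, the parameter is

$$\tau_b=E\{\operatorname{sign}(T^{(1)}-T^{(0)})\}=\int (S_1\,dF_0-S_0\,dF_1).$$

We observe independent random samples of sizes $N_0$ and $N_1$, with $n=N_0+N_1$ and $N_\ell/n\to p_\ell\in(0,1)$. By conditioning on the group indicators, the limit laws below also hold when the grouping is random.

A subject is inspected at times $U=(U_1<\dots<U_K)$ in $(0,1)$, where $K\ge1$ may be random and $U$ is independent of $T$. The data are $U$ and the indicators $\Delta_j=I(T\le U_j)$. The law of $U$ is unknown and may differ between the groups. Current status data correspond to $K=1$.

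For $M>1$ and $0\le\alpha\le1$, let $\mathcal C(\alpha,M)$ be the set of probability densities on $[0,1]$ with $1/M\le f\le M$ and $|f(t)-f(s)|\le M|t-s|^\alpha$. We assume the following in each group.

- **(A1)** $F_\ell$ has a density $f_\ell\in\mathcal C(\alpha,M)$.
- **(A2)** $K\le M$, successive inspections are at least $1/M$ apart, and $E\sum_j I(U_j\in dt)=g_\ell(t)\,dt$ with $1/M\le g_\ell\le M$.

Put $U_0=0$ and $U_{K+1}=1$. For smooth $\phi$ with compact support in $(0,1)$, the submodel $F_\ell+\epsilon\phi$ has Fisher information

$$I_\ell(\phi)=E\sum_{j=0}^K\frac{\{\phi(U_{j+1})-\phi(U_j)\}^2}{F_\ell(U_{j+1})-F_\ell(U_j)}.$$

The derivative of $\tau_b$ in the direction $(\phi_0,\phi_1)$ is $2\int(\phi_0f_1-\phi_1f_0)$. Maximizing the Cramér–Rao bound over these directions gives the information bound

$$\sigma_*^2=\frac{4V_0(f_1)}{p_0}+\frac{4V_1(f_0)}{p_1},\qquad V_\ell(w)=\sup_\phi\Big\{2\int w\phi-I_\ell(\phi)\Big\}.\tag{1}$$

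For current status data this becomes

$$\sigma_*^2=4\int_0^1(q_0+q_1)\,dt,\qquad q_\ell=\frac{f_{1-\ell}^2F_\ell S_\ell}{p_\ell\, g_\ell}.$$

### 2.2 Asymptotic properties of $\hat\tau_b$ for current status data

Let $K=1$. The NPMLE $\hat F_\ell$ is the isotonic regression of the indicators on the inspection times. We extend it to a right-continuous step function that starts at zero, and place any remaining mass at $t=1$. The analog of Efron's statistic is

$$\hat\tau_b=\iint\operatorname{sign}(t-s)\,d\hat F_0(s)\,d\hat F_1(t).$$

With $e_\ell=\hat F_\ell-F_\ell$, bilinearity gives

$$\hat\tau_b-\tau_b=2\int e_0\,dF_1-2\int e_1\,dF_0+\int(e_0\,de_1-e_1\,de_0).\tag{2}$$

The last term is twice the signed area enclosed by the error curve $(e_0,e_1)$.

To describe its variance, let $\mathbb B$ be two-sided standard Brownian motion. Let $s+\xi(s)$ be the slope at $s$ of the greatest convex minorant of $\mathbb B(s)+s^2/2$. The process $\xi$ is stationary and centered, and $\xi(0)$ is distributed as $4^{1/3}Z$, where $Z=\arg\min_s\{\mathbb B(s)+s^2\}$ has Chernoff's distribution (Groeneboom, 1989). Define

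$$R(s)=E\{\xi(0)\xi(s)\},\qquad \kappa(x)=\int_{-\infty}^\infty R'(x^{1/6}s)\,R'(x^{-1/6}s)\,ds\quad(x>0).$$

**Theorem 1:** *Assume that $K=1$ and $f_\ell,g_\ell\in\mathcal C(\alpha,M)$ for $\ell=0,1$, with $\alpha>1/4$. Then $\sqrt n(\hat\tau_b-\tau_b)$ converges to a mean-zero normal random variable with variance*

$$\sigma_*^2+4\int_0^1\sqrt{q_0q_1}\;\kappa(q_1/q_0)\,dt,\tag{3}$$

*and $nE(\hat\tau_b-\tau_b)^2$ is bounded uniformly over these densities. Moreover, $0<\kappa(x)<\infty$ for every $x>0$, and*

$$\kappa(1)\ge\frac{256}{9}\{\operatorname{Var}(Z)\}^3.\tag{4}$$

The proof is given in Web Appendix A. By (3), maximum likelihood is inefficient at every point of the model, however smooth the densities are.

Consider the null hypothesis $S_0=S_1$, with equal allocation and a common inspection density. Then $q_0=q_1$, and (3) equals $\{1+\kappa(1)/2\}\sigma_*^2$. This factor depends on neither the failure time distribution nor the inspection distribution. Since $\operatorname{Var}(Z)=0.2635\ldots$ (Groeneboom and Wellner, 2001), it exceeds $1.26$. A nominal 5% test that standardizes $\hat\tau_b$ by the delta-method variance $\sigma_*^2$ therefore has limiting size above 8%.

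### 2.3 Other WLR measures

The loss cannot be avoided by changing the weight. For $W$ twice continuously differentiable on $[0,1]^2$, consider the censoring-free measure

$$\theta=\int W(S_0,S_1)\,S_0S_1\,(d\Lambda_0-d\Lambda_1)=\int W(S_0,S_1)\,(S_1\,dF_0-S_0\,dF_1).$$

The choice $W=1$ gives $\tau_b$. Let $\hat\theta$ be the same line integral along the curve $(\hat F_0,\hat F_1)$, with jumps filled in by straight segments. Let $w(t)$ be the function $2W+S_0\,\partial W/\partial S_0+S_1\,\partial W/\partial S_1$ evaluated at $(S_0(t),S_1(t))$.

**Corollary:** *Under the conditions of Theorem 1, $\sqrt n(\hat\theta-\theta)$ converges to a mean-zero normal random variable with variance*

$$\int_0^1w^2\{q_0+q_1+\sqrt{q_0q_1}\,\kappa(q_1/q_0)\}\,dt.\tag{5}$$

The information bound for $\theta$ is $\int w^2(q_0+q_1)\,dt$. When $q_0=q_1$, the inflation factor is thus $1+\kappa(1)/2$ for every weight with $w\not\equiv0$.

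## 3. PROPOSED METHODOLOGY FOR GENERAL INTERVAL CENSORED DATA

### 3.1 Proposed estimator of $\tau_b$

We now allow any inspection scheme satisfying (A2). Let $D_\ell(t)=F_\ell(t)-t$, and let $A_{\ell k}$ and $B_{\ell k}$ be its integrals against $\sqrt2\cos 2\pi kt$ and $\sqrt2\sin2\pi kt$. Integration by parts gives $\tau_b=2\int(D_0-D_1)+2\int D_0D_1'$. Hence, by Parseval's identity,

$$\tau_b=2\int_0^1(F_0-F_1)\,dt+4\pi\sum_{k=1}^\infty k\,(A_{0k}B_{1k}-B_{0k}A_{1k}).\tag{6}$$

Estimating the first $m$ terms of the series produces a second-order error with variance of order $m^3/n^2$. The NPMLE resolves frequencies up to order $n^{1/3}$, which explains Theorem 1. The remedy is to stop slightly earlier.

Divide $[0,1]$ into $L=\lceil n^{3/4}\rceil$ equal bins. From here on, $U_i$ and $\Delta_i$ denote the vectors of subject $i$, and functions act on them coordinatewise. In each group, let $\tilde F_\ell$ minimize

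$$\sum_i\{\Delta_i-F(U_i)\}^\top\Omega_i^{-1}\{\Delta_i-F(U_i)\}\tag{7}$$

over all functions $F$ that are constant on the bins. No monotonicity is imposed. There are two versions.

- The *unweighted* version takes each $\Omega_i$ to be the identity matrix $\mathbf I$.
- The *weighted* version computes an unweighted pilot estimate $\check F$ from $\lceil N_\ell/\log n\rceil$ subjects and applies (7) to the others, with $(\Omega_i)_{jk}=\check F(U_{ij}\wedge U_{ik})-\check F(U_{ij})\check F(U_{ik})+I(j=k)/\log n$.

We obtain $\tilde\tau_b$ by inserting $\tilde F_0$ and $\tilde F_1$ into (6), keeping the terms with $k\le m$, and truncating the result to $[-1,1]$. If a bin is empty or some $\Omega_i$ is not positive definite, we set $\tilde\tau_b=0$.

### 3.2 Asymptotic properties of $\tilde\tau_b$

Let $Q_\ell(w)$ be the usual generalized least squares variance of $\int w\tilde F_\ell$, computed as if $\Omega_i$ were the covariance matrix of $\Delta_i$. Let $\tilde f_\ell$ be one plus the derivative of the $m$th Fourier partial sum of $\tilde F_\ell(t)-t$. Put

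$$\tilde\sigma^2=4n\{Q_0(\tilde f_1)+Q_1(\tilde f_0)\}.$$

**Theorem 2:** *Assume (A1) with $\alpha>1/4$ and (A2). The weighted estimator with $m=\lceil n^{1/3}/\log n\rceil$ is asymptotically linear and efficient. That is, $\sqrt n(\tilde\tau_b-\tau_b)$ converges to a mean-zero normal random variable with the variance $\sigma_*^2$ in (1). Furthermore, $\tilde\sigma^2\to\sigma_*^2$ in probability.*

The proof is given in Web Appendix B. The statistic $\sqrt n(\tilde\tau_b-\tau_0)/\tilde\sigma$ provides confidence intervals and tests of $\tau_b=\tau_0$. They remain valid when the survival curves cross and the groups follow different inspection schemes. The choice of $m$ does not involve $\alpha$, and the inspection distributions need not be smooth.

### 3.3 Optimal rates under insufficient smoothness

With complete data, $\tau_b$ is root-$n$ estimable without any smoothness. Under interval censoring this is no longer so, and the exponent $1/4$ in Theorems 1 and 2 is the exact threshold.

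**Theorem 3:** *Fix $0\le\alpha\le1$, $M>1$ and inspection distributions satisfying (A2). Then*

$$\inf_{\check\tau}\ \sup_{f_0,f_1\in\mathcal C(\alpha,M)}\{E(\check\tau-\tau_b)^2\}^{1/2}\ \asymp\ n^{-1/2}+n^{-(2+4\alpha)/(5+4\alpha)},$$

*where the infimum is over all estimators. The rate is attained by the unweighted $\tilde\tau_b$ with $m=\lceil n^{2/\{5+4\min(\alpha,1/4)\}}\rceil$.*

The proof is given in Web Appendix C. If the densities are only known to be bounded above and below, the best rate is $n^{-2/5}$, although the information bound (1) is finite.

## 4. CONCLUDING REMARKS

Kendall's tau remains a usable censoring-free measure under interval censoring, but it cannot be estimated optimally in the same way as under right censoring. Some smoothness is needed for root-$n$ inference. Even with it, the current status NPMLE gives an inefficient estimator whose delta-method standard error is too small. Discarding the high frequencies corrects both defects.

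Some questions remain. Theorem 1 is proved for one inspection per subject. We expect a similar excess variance for Turnbull's estimator with several inspections, but have not proved it. We have a lower bound for $\kappa(1)$ but no closed form. Our assumptions require sufficient follow-up and exclude inspections on a fixed grid, under which $\tau_b$ is generally not identified. Finite-sample performance has not been studied here.

---

# Supporting Information

The letters $c$ and $C$ denote positive constants, and $n$ is large. An event or error is *negligible* if its probability or size is $O(n^{-k})$ for every $k$. We write $x\lesssim y$ for $x\le Cy(\log n)^C$.

## Web Appendix A: Properties of $\hat\tau_b$ and $\hat\theta$

We treat $\hat\theta$; the case $W=1$, $w=2$ is Theorem 1. Since the classes $\mathcal C(\alpha,M)$ are nested, we may assume $1/4<\alpha<1/2$. Put

$$r=n^{-1/3},\qquad\lambda=\log n,\qquad\eta=r^{17/11}.$$

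Both $\eta$ and $r^{1+2\alpha}$ are smaller than $n^{-1/2}=r^{3/2}$ by a power of $n$.

The group subscript is dropped in statements about one group. Let $G$ and $G_N$ be the true and empirical distributions of the inspection times. By Bernstein's inequality and a union bound over a grid, outside a negligible event,

$$|G_N(I)-G(I)|\le\lambda(|I|/n)^{1/2}+\lambda^2/n\quad\text{for all intervals }I.\tag{S1}$$

We condition on any sequence of inspection times that are all distinct and satisfy (S1) in both groups. The indicators are then independent Bernoulli variables. It suffices to prove the results conditionally.

Let $t_j=jr$. We use the cells $I_j=(t_j,t_{j+1}]$ that lie in $[r^{6/11},1-r^{6/11}]$, and write $J$ for their union.

### Web Appendix A1: Convex minorants

For a continuous function $Y$ on an interval, let $\mathcal MY$ be its greatest convex minorant, $\dot{\mathcal M}Y$ the left derivative of the minorant, and $\mathcal GY=Y-\mathcal MY$. Zeros of $\mathcal GY$ are called contact points. They include the vertices of $\mathcal MY$ and the ends of a compact domain. Two facts are standard.

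- **(M1)** Between two contact points, $\mathcal MY$ is unchanged if the domain is reduced to any interval containing them.
- **(M2)** $\|\mathcal MY_1-\mathcal MY_2\|_\infty\le\|Y_1-Y_2\|_\infty$.

We also need a comparison property on compact domains.

- **(M3)** If $\varphi$ is convex and Lipschitz, then $\mathcal G(Y+\varphi)\le\mathcal GY$. Moreover, $\mathcal M(Y+\varphi)-\mathcal MY$ is convex, with slopes between $\inf\varphi'$ and $\sup\varphi'$.

To prove (M3), note that $\mathcal MY+\varphi$ is a convex minorant of $Y+\varphi$. This gives the first claim. It also shows that $\chi=\mathcal M(Y+\varphi)-\mathcal MY\ge\varphi$, with equality at the contact points of $Y$. At such a point, a supporting line of $\varphi$ supports $\chi$. Near any other point $\mathcal MY$ is linear, so $\chi$ is locally convex. Thus $\chi$ has a local supporting line everywhere and is convex. The slope bounds follow because $\chi\ge\varphi$ with equality at both ends.

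Now take $Y(s)=\mathbb B(s)+s^2/2$ on the line. Since $Y(s+a)-Y(a)-as$ has the same law as $Y(s)$, both $\xi$ and $\mathcal GY$ are stationary. Chernoff's distribution is symmetric and has sub-Gaussian tails (Groeneboom, 1989). Also $0\le\mathcal GY(0)\le-\min Y$, which has all moments. Put $\gamma=E\,\mathcal GY(0)$.

The expected number of linear pieces of $\mathcal MY$ with slope in a unit interval is finite (Groeneboom, 2011). The pairs (left endpoint, slope) of these pieces form a point process that is invariant under diagonal shifts, so its two projections have the same intensity. Hence the vertices of $\mathcal MY$ have finite intensity.

By Brownian scaling, the minorant of $\sqrt v\,\mathbb B(s)+ds^2/2$ has slope process $ds+dl\,\xi(s/l)$ and expected gap $\gamma dl^2$, where $l=(v/d^2)^{1/3}$.

### Web Appendix A2: Localization and expansion

Order the subjects by inspection time. Let $Y$ interpolate linearly the points $(i/N,\,N^{-1}\sum_{j\le i}\Delta_j)$. Then $\hat F(t)=\dot{\mathcal M}Y(G_N(t))$ for $t<1$ with $G_N(t)>0$. Equivalently, with $i=NG_N(t)$, we have $\hat F(t)=\max_{k\le i}\min_{k'\ge i}\bar\Delta_{[k,k']}$, where the bar denotes an average. We claim that

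$$\Pr\{|e(t)|>yr\}\le Ce^{-cy^2}\qquad(0\le t\le1,\ y\ge0).\tag{S2}$$

If $t\ge1-r$, then $e(t)\le Mr$. Otherwise take $k'$ to be the last index inspected by time $t+r$. By (S1), each average $\bar\Delta_{[k,k']}$ with $k\le i$ has at least $j_0=cnr$ terms, and its mean is at most $F(t)+Mr$. Let $\mathcal S_j$ be the centered sum of $j$ terms counted backward from $k'$. By Hoeffding's lemma, $\exp(4z\mathcal S_j-2z^2j)$ is a supermartingale. Hence

$$\Pr(\mathcal S_j\ge zj\text{ for some }j\ge j_0)\le e^{-2z^2j_0}.$$

Since $nr^3=1$, this bounds the upper tail in (S2). The lower tail is symmetric.

By monotonicity, (S2) extends to the supremum of $|e|$ over any interval of length $r$. In particular $\|e\|_\infty\lesssim r$ outside a negligible event.

If $\hat F$ has no jump on an interval of length $yr$, then $|e|\ge yr/(2M)$ at one of its ends. Together with (M1), this gives the following property.

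- **(L)** With probability at least $1-Ce^{-cy^2}$, $\hat F$ agrees on a closed cell with the NPMLE computed from the subjects inspected within distance $yr$ of that cell.

We next expand $\hat\theta$. Stretch each jump time into an interval, so that the curves $(F_0+ue_0,F_1+ue_1)$, $0\le u\le1$, are continuous and have common endpoints. Differentiating the line integral in $u$ gives

$$\hat\theta-\theta=\int_0^1\!\!\int w_u\,\{e_0\,d(F_1+ue_1)-e_1\,d(F_0+ue_0)\}\,du.$$

Here $w_u$ is the function defining $w$, evaluated on the $u$th curve, so that $|w_u-w|\le C(|e_0|+|e_1|)$. The curves have bounded variation, so replacing $w_u$ by $w$ costs $\lesssim r^2$. Since $w$ is Lipschitz, $|\int w\,d(e_0e_1)|\lesssim r^2$ as well. Thus $\hat\theta-\theta$ equals $\int w(e_0\,d\hat F_1-e_1\,dF_0)$ up to an error $\lesssim r^2$.

The complement of $J$ has mass $\lesssim r^{6/11}$ under $\hat F_1$ and $F_0$, so it contributes $\lesssim\eta$. Therefore, outside a negligible event,

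$$\Big|\hat\theta-\theta-r^2\sum_jX_j\Big|\lesssim\eta,\qquad X_j=r^{-2}\int_{I_j}w\,(e_0\,d\hat F_1-e_1\,dF_0).\tag{S3}$$

### Web Appendix A3: The bias

Put $b(t)=Ee(t)$ and $\Gamma(t)=\int_{[0,t]}b\,dG_N$. Note that $\Gamma(t)=-E\,\mathcal GY(G_N(t))$. The function $\beta=\gamma(FS)^{2/3}(g/f)^{1/3}$ is $\alpha$-Hölder.

**Lemma:** *Uniformly for $t\le s\le t+r$ in the closure of $J$,*

$$|b(t)|\lesssim r^{1+\alpha},\qquad|b(s)-b(t)|\lesssim r^\alpha(s-t)+\eta,\qquad|\Gamma(t)+N^{-2/3}\beta(t)|\lesssim r^{2+\alpha}.\tag{S4}$$

*Proof.* Put $\sigma^2=F(t)S(t)\ge cr^{6/11}$. Replace $Y(x)$ by $Y(G_N(t)+x)-Y(G_N(t))-F(t)x$, and work on the window $|x|\le\lambda^2r$. By (S2) and (M1), restriction to the window leaves the minorant unchanged on the central half, outside a negligible event.

*Step 1: Gaussian approximation.* Define $H$ by $H(0)=0$ and $H'(x)=F(G^{-1}(G(t)+x))-F(t)$. By (S1), the slopes of $EY$ and $H$ differ by $\lesssim r^2$ on the window, so $|EY-H|\lesssim r^3$. Also $d_-\le H''\le d_+$ there, for constants with $|d_\pm-f(t)/g(t)|\lesssim r^\alpha$.

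We use the theorem of Sakhanenko (1984). If independent centered variables $\epsilon_j$ satisfy $aE|\epsilon_j|^3e^{a|\epsilon_j|}\le E\epsilon_j^2=\sigma_j^2$, they can be coupled with independent standard normal variables $Z_j$ so that

$$E\exp\Big\{ca\max_k\Big|\sum_{j\le k}(\epsilon_j-\sigma_jZ_j)\Big|\Big\}\le1+a\Big(\sum_j\sigma_j^2\Big)^{1/2}.$$

The condition holds for centered Bernoulli variables with $a=1/2$. The window contains $\lesssim r^{-2}$ indices, and $|\sigma_j-\sigma|\lesssim r/\sigma$ on it. Replacing $\sigma_j$ by $\sigma$ therefore changes the partial sums by $\lesssim1/\sigma$. Brownian interpolation between integers costs $\lesssim1$. Dividing by $N$, we find that outside a negligible event

$$\|Y-Y^*\|_\infty\le\varepsilon,\qquad Y^*(x)=H(x)+\sigma N^{-1/2}\mathbb B(x),$$

for a deterministic $\varepsilon\lesssim r^3/\sigma$.

*Step 2: Comparison with parabolas.* Let $Y_\pm(x)=d_\pm x^2/2+\sigma N^{-1/2}\mathbb B(x)$. These processes have length scales $l_\pm\asymp r\sigma^{2/3}$. By the tails of $\xi$ and (M1), their minorants on the window and on the line agree on the central half, outside a negligible event. The slopes and gaps used below have second moments bounded by a power of $n$, so negligible events can be ignored in expectations. Thus, up to negligible errors,

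$$E\dot{\mathcal M}Y_\pm(x)=d_\pm x,\qquad E\,\mathcal GY_\pm(0)=\gamma(\sigma^2/N)^{2/3}d_\pm^{-1/3}.$$

Both $Y_+-Y^*$ and $Y^*-Y_-$ are convex, with slopes $\lesssim r^{1+\alpha}$ in absolute value. For $0\le x\le\lambda r$, (M3) gives, again up to negligible errors,

$$\begin{gathered}|E\dot{\mathcal M}Y^*(0)|\lesssim r^{1+\alpha},\qquad d_-x\le E\{\dot{\mathcal M}Y^*(x)-\dot{\mathcal M}Y^*(0)\}\le d_+x,\\ |E\,\mathcal GY^*(0)-N^{-2/3}\beta(t)|\lesssim r^{2+\alpha}.\end{gathered}\tag{S5}$$

*Step 3: Return to $Y$.* By (M2), the gaps of $Y$ and $Y^*$ differ by at most $2\varepsilon\lesssim r^{2+\alpha}$. This proves the third bound in (S4).

For the slopes, fix $x\in[0,\lambda r]$. Let $D$ be the smaller of $r$ and the distance from $x$ to the nearest vertex of $\mathcal MY_+$. Finite vertex intensity gives $\Pr(D\le h)\le Ch/l_+$. By (M3), $\mathcal MY^*$ is linear wherever $\mathcal MY_+$ is. Comparing chords on $[x-D,x]$ and $[x,x+D]$, (M2) yields

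$$|\dot{\mathcal M}Y(x)-\dot{\mathcal M}Y^*(x)|\le2\varepsilon/D.$$

Both slopes are at most one in absolute value outside a negligible event. Their expected absolute difference is therefore

$$\lesssim E\min(1,\varepsilon/D)\lesssim\varepsilon/l_+\lesssim r^2\sigma^{-5/3}\lesssim\eta.$$

Combine this with (S5) at $x=0$ and at $x=G_N(s)-G_N(t)$. For the latter value, (S1) gives $|d_\pm x-F(s)+F(t)|\lesssim r^\alpha(s-t)+r^2$. Since $r^2\le\eta\le r^{1+\alpha}$, the first two bounds in (S4) follow. ∎

Because the samples are independent,

$$r^2\sum_jEX_j=\int_Jwb_0\,db_1+\int_Jwf_1b_0\,dt-\int_Jwf_0b_1\,dt.$$

For the first integral, let $\bar b_1$ be the linear interpolant of $b_1$ on a grid of mesh comparable to $\eta r^{-\alpha}$. By (S4), $|\bar b_1'|\lesssim r^\alpha$ and $|b_1-\bar b_1|\lesssim\eta$. Hence $|\int_Jwb_0\,d\bar b_1|\lesssim r^{1+2\alpha}$. Since $b_0$ is a difference of distribution functions, $wb_0$ has total variation at most $C$. Integration by parts then gives $|\int_Jwb_0\,d(b_1-\bar b_1)|\lesssim\eta$.

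For the second integral, work in Group 0 and put $k=wf_1/g_0$, which is $\alpha$-Hölder. Replacing $k$ by $k(t_j)$ on each cell costs $\lesssim r^{1+2\alpha}$. By (S1) and integration by parts on each cell, replacing $dG$ by $dG_N$ then costs $\lesssim r^2$. What remains is

$$\sum_jk(t_j)\{\Gamma(t_{j+1})-\Gamma(t_j)\}.$$

By summation by parts and (S4), replacing $\Gamma$ by $-N^{-2/3}\beta$ costs $\lesssim r^{-1}r^\alpha r^{2+\alpha}=r^{1+2\alpha}$.

Finally, $\sum_jk(t_j)\{\beta(t_{j+1})-\beta(t_j)\}=O(r^{2\alpha-1})$ by Young's argument. Indeed, deleting every second point of a partition of mesh $h$ changes this sum by at most $Ch^{2\alpha-1}$, and these changes are summable over $h=r,2r,4r,\dots$. After multiplication by $N^{-2/3}$, the sum contributes $O(r^{1+2\alpha})$.

The third integral is handled in the same way. Altogether,

$$\Big|r^2\sum_jEX_j\Big|\lesssim r^{1+2\alpha}+\eta.\tag{S6}$$

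### Web Appendix A4: Proof of Theorem 1 and the Corollary

*Weak dependence.* We have $|X_j|\le C\prod_\ell(1+r^{-1}\sup|e_\ell|)$, with suprema over the closed cell. So $X_j$ has exponential tails, uniformly in $j$ and $n$. Let $X_j^{(y)}$ be computed from the local estimators in (L) and truncated at $\pm y^2$. Then

$$\|X_j-X_j^{(y)}\|_4\le Ce^{-cy^2}.$$

Local versions based on disjoint sets of subjects are independent. Hence

$$|\operatorname{Cov}(X_j,X_{j+k})|\le Ce^{-ck^2}.\tag{S7}$$

It follows that $\operatorname{Var}(r^2\sum X_j)\le Cr^3=C/n$. All constants so far are uniform over $\mathcal C(\alpha,M)$. Together with (S3), (S6) and the boundedness of $\hat\tau_b$, this proves the uniform bound on the mean squared error.

*The local limit.* Let $t_j\to t\in(0,1)$, and evaluate $F,S,f,g,w$ at $t$. With $x_j=G_N(t_j)$, (S1) and the functional central limit theorem give

$$r^{-2}\{Y(x_j+rz)-Y(x_j)-rzF(t_j)\}\Rightarrow(FS/p)^{1/2}\mathbb B(z)+(f/g)z^2/2$$

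on compact sets. Under uniform convergence, slopes of minorants converge wherever the limiting minorant is differentiable. Using (L) and $z=gs$, we obtain convergence of the finite-dimensional distributions:

$$r^{-1}e_\ell(t_j+rs)\Rightarrow E_\ell(s)=f_\ell l_\ell\,\xi_\ell(s/l_\ell),\qquad l_\ell^3=\frac{F_\ell S_\ell}{p_\ell g_\ell f_\ell^2}.$$

Here $\xi_0$ and $\xi_1$ are independent copies of $\xi$.

The processes $r^{-1}\{\hat F_\ell(t_j+rs)-F_\ell(t_j)\}$ are nondecreasing. Their limits almost surely have no common jump and no jump at an integer. By the Skorokhod representation and Helly's theorem, $(X_j,X_{j+k})$ therefore converges in law to $(X_0^\infty,X_k^\infty)$, where

$$X_k^\infty=w\int_k^{k+1}(f_1E_0\,ds-f_0E_1\,ds+E_0\,dE_1).\tag{S8}$$

Covariances converge by uniform integrability. By (S7) and dominated convergence,

$$n\operatorname{Var}\Big(r^2\sum_jX_j\Big)\to\int_0^1\sum_k\operatorname{Cov}(X_0^\infty,X_k^\infty)\,dt.\tag{S9}$$

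*Properties of $R$.* The argument for (S7) also applies to values of $e/r$, so $|R(s)|\le Ce^{-cs^2}$. Values of $\hat F$ are nondecreasing functions of independent indicators, so Harris's inequality gives $R\ge0$ in the limit. For $Y(s)=\mathbb B(s)+s^2/2$,

$$\int_0^a\xi(s)\,ds=\mathbb B(a)-\mathcal GY(a)+\mathcal GY(0).$$

Taking variances, dividing by $a$ and letting $a\to\infty$ gives $\int R=1$.

The random measure $d\xi+ds$ is nonnegative and stationary, and has finite second moments on unit intervals. Hence the reduced covariance measure of $d\xi$ has uniformly bounded variation on unit intervals. In the sense of distributions, this measure equals $-R''$. Thus $R'$ is a bounded function of locally bounded variation. Integration by parts shows that $\int R'^2=-\int R\,dR'<\infty$.

*The variance.* The process $E_\ell$ has covariance function $R_\ell(s)=f_\ell^2l_\ell^2R(s/l_\ell)$. Since $E_0$ and $E_1$ are independent and centered, the three terms in (S8) are uncorrelated. The first two have long-run variances $f_1^2\int R_0=q_0$ and $f_0^2\int R_1=q_1$. For the third,

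$$\frac1aE\Big(\int_0^aE_0\,dE_1\Big)^2=-\int\Big(1-\frac{|s|}a\Big)_+R_0\,dR_1'\ \longrightarrow\ \int R_0'R_1'\,ds.$$

Rescale $s$ by $(l_0l_1)^{1/2}$ and use $(l_1/l_0)^3=q_1/q_0$. The last integral becomes

$$f_0^2f_1^2(l_0l_1)^{3/2}\kappa(q_1/q_0)=\sqrt{q_0q_1}\,\kappa(q_1/q_0).$$

So the limit in (S9) is (5).

*Normality.* If (5) is zero, there is nothing more to prove. Otherwise replace $X_j$ by $X_j^{(\lambda)}$, at negligible cost. These variables are $m'$-dependent with $m'=O(\lambda)$. For centered $m'$-dependent variables whose sum has unit variance, the Kolmogorov distance of the sum from the normal law is at most $C(m'+1)^2$ times the sum of the third absolute moments (Chen and Shao, 2004, Theorem 2.6). Here that bound is $O(\lambda^2r^{1/2})\to0$. With (S3) and (S6), this proves (3) and (5).

*The constant.* The Fourier transform of $R$ is nonnegative and continuous, and equals one at zero. By Parseval's identity, $\kappa(x)$ is a positive multiple of the integral of the squared frequency times two rescaled copies of this transform. Hence $\kappa(x)>0$, and it is finite because $R'\in L^2$.

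Since $R$ is even and nonnegative, the Cauchy–Schwarz inequality gives, as in Sz.-Nagy's inequality,

$$R(0)^{3/2}=-\frac32\int_0^\infty R^{1/2}R'\le\frac32\Big(\frac12\Big)^{1/2}\Big(\frac{\kappa(1)}2\Big)^{1/2}.$$

As $R(0)^3=16\{\operatorname{Var}(Z)\}^3$, this is (4). ∎

## Web Appendix B: Properties of $\tilde\tau_b$

### Web Appendix B1: Error decomposition

In this appendix $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2[0,1]$. We take $\alpha\le1/2$ and $m\le2n^{2/5}$. Let $N$ be the number of subjects used in (7), and let $\Sigma_i=\operatorname{Cov}(\Delta_i\mid U_i)$.

By (A2), a subject has at most one inspection in each bin. The bin counts are therefore binomial, and they all lie between $cn/L$ and $Cn/L$ outside a negligible event. Hoeffding's inequality likewise gives $\|\check F-F\|_\infty\le n^{-1/9}$. In the weighted version this implies

$$\Sigma_i+\frac{\mathbf I}{2\log n}\le\Omega_i\le\Sigma_i+\frac{2\,\mathbf I}{\log n}.\tag{S10}$$

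We condition on the inspection times and the pilot sample, and assume that these bounds hold.

Write $\tilde F-F=b+\zeta$, where $b$ is now the conditional bias of $\tilde F$. By the Gauss–Markov theorem, $\langle\tilde F,w\rangle=N^{-1}\sum_i\hat h_i^\top\Delta_i$. The weights $\hat h_i$ minimize $N^{-1}\sum_ih_i^\top\Omega_ih_i$ subject to

$$N^{-1}\sum_ih_i^\top\phi(U_i)=\int w\phi\quad\text{for every }\phi\text{ constant on the bins}.\tag{S11}$$

The minimum is $NQ(w)$. For a bin $A$ containing $n_A$ inspections, giving each of them the weight $N\int_Aw/n_A$ satisfies (S11). Since $c\Sigma_i\le\Omega_i\le C\mathbf I$, it follows that

$$E\langle\zeta,w\rangle^2\le CQ(w)\le C\|w\|^2/n.\tag{S12}$$

The function $E\tilde F$ is the weighted projection of $F$ on the step functions. Now $F$ is uniformly within $M/L$ of a step function, and the eigenvalues of $\Omega_i$ lie between $c/\log n$ and $C$. Hence $\|b\|\lesssim n^{-3/4}$.

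Let $\Pi$ be the projection on trigonometric polynomials of degree at most $m$, and let $\mathcal Dv=(\Pi v)'$. The operator $\mathcal D$ is skew-adjoint with norm $2\pi m$, and $1+\mathcal DD_\ell=\Pi f_\ell$. Before truncation to $[-1,1]$,

$$\begin{aligned}\tfrac12(\tilde\tau_b-\tau_b)={}&\langle b_0+\zeta_0,\Pi f_1\rangle-\langle b_1+\zeta_1,\Pi f_0\rangle\\&+\langle b_0+\zeta_0,\mathcal D(b_1+\zeta_1)\rangle-\langle D_0,f_1-\Pi f_1\rangle.\end{aligned}$$

The periodic extension of $f_\ell$ has $L^2$ modulus of continuity at most $Ch^\alpha$. Jackson's inequality therefore gives $\|f_\ell-\Pi f_\ell\|\le Cm^{-\alpha}$ and $\|D_0-\Pi D_0\|\le Cm^{-1-\alpha}$. So the last term is $O(m^{-1-2\alpha})$.

Applying (S12) to the Fourier basis gives $E\|\mathcal D\zeta_1\|^2\le Cm^3/n$. By independence, $E\langle\zeta_0,\mathcal D\zeta_1\rangle^2\le Cm^3/n^2$. By (S12) and the bound on $\|b\|$, every term containing $b_0$ or $b_1$ is $o(n^{-1/2})$ in root mean square. Consequently,

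$$\begin{gathered}\tilde\tau_b-\tau_b=2\langle\zeta_0,\Pi f_1\rangle-2\langle\zeta_1,\Pi f_0\rangle+\rho_n,\\ E\rho_n^2\le C\big(m^3n^{-2}+m^{-2-4\alpha}\big)+o(n^{-1}).\end{gathered}\tag{S13}$$

### Web Appendix B2: Proof of Theorem 2

For $\alpha>1/4$ and the stated $m$, (S13) gives $\rho_n=o_P(n^{-1/2})$. By (S12), we may also replace $\Pi f_\ell$ by $f_\ell$. It remains to analyze $\langle\zeta,w\rangle$ in one group, where $w$ is the density of the other group.

*The efficient weights.* The score in the direction $\phi$ is $\phi(U)^\top\Sigma^{-1}\{\Delta-F(U)\}$. Its conditional variance $\phi(U)^\top\Sigma^{-1}\phi(U)$ is the sum that defines $I(\phi)$. With $\nu(t)=t(1-t)$,

$$\phi(U)^\top\Sigma^{-1}\phi(U)\asymp\sum_j\phi(U_j)^2/\nu(U_j).\tag{S14}$$

The upper bound follows from the separation of the inspections. The lower bound follows from $\phi(U_j)^2\le\Sigma_{jj}\,\phi(U)^\top\Sigma^{-1}\phi(U)$ and $K\le M$.

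Thus $I^{1/2}$ is equivalent to the norm of $L^2(dt/\nu)$, in which smooth compactly supported functions are dense. The Riesz theorem gives $\phi^*$ in this space such that $h^*=\Sigma^{-1}\phi^*(U)$ satisfies

$$E\{h^{*\top}\phi(U)\}=\int w\phi\quad\text{for all }\phi\in L^2(dt/\nu),\qquad E(h^{*\top}\Sigma h^*)=V(w).$$

For $\delta>0$, define $h^\delta$ by replacing $h_j^*$ with $w(U_j)/g(U_j)$ whenever $U_j\notin[\delta,1-\delta]$. By (S14), $h^\top\Sigma h\asymp\sum_jh_j^2\nu(U_j)$. It follows that $E|h^\delta|^2<\infty$, and that $E(h^{\delta\top}\Sigma h^\delta)\to V(w)$ as $\delta\to0$. Also $E\{h^{\delta\top}\phi(U)\}=\int w\phi$ for every bounded $\phi$.

*The estimated weights.* Let $\epsilon_A$ be the amount by which the weights $h^\delta(U_i)$ fall short of (S11) for the indicator of bin $A$. Unconditionally, $\sum_AE\epsilon_A^2\le E|h^\delta|^2/N$. Adding $N\epsilon_A/n_A$ to each weight in bin $A$ restores (S11). This correction has empirical mean square $O_P(L/n)=o_P(1)$. Using (S10) and letting $\delta\to0$, we obtain

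$$N^{-1}\sum_i\hat h_i^\top\Sigma_i\hat h_i\le NQ(w)\le V(w)+o_P(1).$$

By (S10), $N^{-1}\sum_i|\hat h_i|^2=O_P(\log n)$. Hence (S11) holds for $\hat h$ and any fixed smooth compactly supported $\phi$, up to $o_P(1)$. With $u_i=\hat h_i-\Sigma_i^{-1}\phi(U_i)$, this gives

$$0\le N^{-1}\sum_iu_i^\top\Sigma_iu_i\le NQ(w)-2\int w\phi+I(\phi)+o_P(1).$$

Now $V(w)-2\int w\phi+I(\phi)=I(\phi-\phi^*)$, which can be made arbitrarily small. Therefore $NQ(w)\to V(w)$ in probability, and

$$\langle\zeta,w\rangle=N^{-1}\sum_ih^*(U_i)^\top\{\Delta_i-F(U_i)\}+o_P(n^{-1/2}).$$

The summand has variance $V(w)$ and is a mean-square limit of scores, so it is the efficient influence function. The pilot sample is a vanishing fraction of the data, and $|\tau_b|<1$. The limit law now follows from (S13) and the central limit theorem.

Finally, $\tilde f_\ell-f_\ell=(\Pi f_\ell-f_\ell)+\mathcal D(b_\ell+\zeta_\ell)$. Its norm tends to zero in probability because $m^3/n\to0$. By (S12), $(NQ)^{1/2}$ is a seminorm bounded by $C\|\cdot\|$. Hence $\tilde\sigma^2\to\sigma_*^2$ in probability. ∎

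## Web Appendix C: Proof of Theorem 3

For the upper bound, use (S12) and (S13) with $\alpha$ replaced by $\min(\alpha,1/4)$. These bounds are uniform over $\mathcal C(\alpha,M)$. Truncation to $[-1,1]$ does not increase the error, and it makes the excluded negligible events harmless.

For the lower bound, let $P_0$ be the law of the data when both failure times are uniform, so that $\tau_b=0$. First perturb $F_0$ by $cn^{-1/2}\phi$, where $\phi$ is smooth and compactly supported with $\int\phi\ne0$. The usual two-point argument gives the term $n^{-1/2}$.

For the second term, choose a nonzero smooth $\varphi$ with compact support in $(0,1)$ and $\int\varphi=0$, and put $\psi=-\varphi'$. Let $k=\lceil n^{2/(5+4\alpha)}\rceil$ and $a=\epsilon k^{-1-\alpha}$. Define $\varphi_j(t)=\varphi\{2k(t-1/4)-j+1\}$ for $1\le j\le k$, and define $\psi_j$ likewise. For $s\in\{-1,1\}^k$, set

$$F_0^s(t)=t+a\sum_js_j\varphi_j(t),\qquad F_1^s(t)=t+a\sum_js_j\psi_j(t).$$

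For small $\epsilon$, both densities belong to $\mathcal C(\alpha,M)$. Since $\int\varphi=\int\psi=0$ and $\int\varphi\psi'=\int\varphi'^2$, every $s$ gives the same value

$$\tau_b=2a^2k\int\varphi'^2\asymp k^{-1-2\alpha}.\tag{S15}$$

Let $P_1$ be the mixture of the corresponding laws over uniformly distributed $s$. The likelihood ratio of one subject relative to $P_0$ is affine in $s$. Let $\mathcal J_0$ and $\mathcal J_1$ be the covariance matrices under $P_0$ of the scores in the directions $(\varphi_j)$ and $(\psi_j)$. These directions have disjoint supports in $[1/4,3/4]$, so (S14) gives the operator norm bound $\|\mathcal J_\ell\|\le C/k$.

Put $\mathcal A=a^2(N_0\mathcal J_0+N_1\mathcal J_1)$. Then

$$k\|\mathcal A\|^2\le Cn^2a^4/k\le C\epsilon^4.$$

For independent uniform sign vectors $s$ and $s'$,

$$\begin{aligned}1+\chi^2(P_1,P_0)&=E\prod_\ell(1+a^2s^\top\mathcal J_\ell s')^{N_\ell}\le Ee^{s^\top\mathcal As'}\\&\le\det(\mathbf I-\mathcal A^2)^{-1/2}\le e^{k\|\mathcal A\|^2}.\end{aligned}$$

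The determinant bound follows by replacing $s'$ and then $s$ with standard normal vectors, using $\cosh x\le e^{x^2/2}$.

For small $\epsilon$, the total variation distance between $P_0$ and $P_1$ is therefore at most $1/2$. By Le Cam's lemma and (S15), every estimator has maximal root mean squared error at least

$$ck^{-1-2\alpha}\asymp n^{-(2+4\alpha)/(5+4\alpha)}.\qquad∎$$
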